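# MARGIN BOUNDS FOR STATISTICAL PARSING MODELS: A PROOF BY INDUCTION ON THE SAMPLE

Claude

*Autonomous unpublished manuscript*

**Abstract** Collins (2004) bounded the error of a linear parsing model in terms of its margins on training data, with only logarithmic dependence on the number of candidate parses. Existing arguments for such bounds use covering numbers or the PAC-Bayesian theorem. This paper gives a direct proof. We first state the bounds with explicit constants, in a form that holds for all parameter vectors and all margins at once. We then prove the 2-norm bound by a single induction on the training examples, whose only geometric ingredient is one perceptron update. The only tail bound used is Markov's inequality. Finally, we show that the same induction with a different update gives the 1-norm bound.

## 1. Introduction

Large-margin training of parsers rests on a uniform convergence result: any linear model that separates most of the correct trees in a sample from their competitors by a wide margin will also do well on new sentences. Collins (2004, theorems 8 and 9) proved this for 2-norm and 1-norm margins. A sentence can have exponentially many parses, so it is essential that the number of competitors $N$ enters these bounds only through $\log N$.

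The original proof reduces the problem to the covering number bounds and the uniform convergence theorem of Zhang (2002). The simplest later approach that we know of randomizes the parameters, applies the PAC-Bayesian theorem, and then removes the randomization. Both approaches first build an approximation to the parser, and then apply a general theorem to that approximation.

This paper shows that neither stage is needed. We compare an arbitrary parameter vector with a fixed reference vector, one example at a time. Either the reference vector accounts for its behavior on that example, or one of at most $2N$ perceptron updates brings the two vectors closer. This observation gives a one-line recursion, from which both theorems follow. No result from the literature is assumed in the proofs.

Section 2 sets up the models, and section 3 states the bounds. Section 4 contains the induction and the proof of the 2-norm bound. Section 5 discusses the relationship to earlier proofs and the sources of the ideas. The appendix supplies the update for the 1-norm bound.

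## 2. Linear Models

We work in the framework of Collins (2004), which has the following components:

- A distribution $D$ over sentence/tree pairs $(x,y)$, and a training sample $(x_1,y_1),\ldots,(x_m,y_m)$ drawn independently from $D$.[1]
- A set of candidates $\mathbf{GEN}(x)$ for each sentence, consisting of the correct tree and between $1$ and $N$ competitors.
- A **representation** $\Phi(x,y)\in\Re^n$.
- A non-zero **parameter vector** $\Theta\in\Re^n$.

The parser is $h_\Theta(x)=\arg\max_{y\in\mathbf{GEN}(x)}\Phi(x,y)\cdot\Theta$, with ties broken by any fixed rule. Its error $Er(h_\Theta)$ is the probability under $D$ that $h_\Theta(x)\ne y$. Its margin on the $i$-th example is

$$\gamma^i_\Theta=\frac{1}{\|\Theta\|}\ \min_{y\in\mathbf{GEN}(x_i),\,y\ne y_i}\Theta\cdot\big(\Phi(x_i,y_i)-\Phi(x_i,y)\big).$$

We write $\hat L(\Theta,\gamma)$ for the fraction of training examples with $\gamma^i_\Theta<\gamma$. The quantity $\hat L_1(\Theta,\gamma)$ is defined in the same way, with $\|\Theta\|_1$ in place of the Euclidean norm $\|\Theta\|$. Logarithms are natural, and $[[\pi]]$ is the indicator of a statement $\pi$.

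## 3. Margin Bounds for Parsing

Fix any distribution $D$ and any $\delta\in(0,1)$. The main result concerns 2-norm margins:

**Theorem 1** *(Explicit form of Collins, 2004, theorem 8). Let $R>0$ satisfy $\|\Phi(x,y)-\Phi(x,y')\|\le R$ for all $x$ and all $y,y'\in\mathbf{GEN}(x)$. With probability at least $1-\delta$, simultaneously for all $\Theta\neq0$ and all $\gamma>0$,*

$$Er(h_\Theta)\le \hat L(\Theta,\gamma)+3\sqrt{\frac1m\left(\frac{4R^2}{\gamma^2}\log(2mN)+\log\frac1\delta+3\right)}.$$

**Proof:** See section 4.

There is a corresponding result for 1-norm margins:

**Theorem 2** *(Explicit form of Collins, 2004, theorem 9). Let $R_\infty>0$ satisfy $\|\Phi(x,y)-\Phi(x,y')\|_\infty\le R_\infty$ for all $x$ and all $y,y'\in\mathbf{GEN}(x)$. With probability at least $1-\delta$, simultaneously for all $\Theta\ne0$ and all $\gamma>0$,*

$$Er(h_\Theta)\le \hat L_1(\Theta,\gamma)+3\sqrt{\frac1m\left(\frac{16R_\infty^2}{\gamma^2}\log(2n)\log(2mN)+\log\frac1\delta+3\right)}.$$

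**Proof:** See the appendix.

Collins gives the last term of theorem 1 as

$$O\left(\sqrt{\frac1m\left(\frac{R^2}{\gamma^2}(\log m+\log N)+\log\frac1\delta\right)}\right),$$

and that of theorem 2 with $R_\infty^2\log n$ in place of $R^2$. The theorems above imply these statements.[2] Note that the factor $\log N$ cannot be removed from a 2-norm bound that holds for every $\Theta$ (Daniely and Shalev-Shwartz, 2014).

## 4. A Proof by Induction

Besides Markov's inequality and the union bound, we will need one fact from calculus:[3]

$$\log(1+a)\ge a-a^2\qquad\text{for }|a|\le 1/2. \tag{1}$$

### 4.1 Difference Vectors and the Perceptron Update

As in the appendix of Collins (2004), we represent an example $(x,y)$ by its *difference vectors*,

$$Z=\{(\Phi(x,y)-\Phi(x,y'))/R\ :\ y'\in\mathbf{GEN}(x),\ y'\ne y\},$$

and put $\mathcal M(\theta,Z)=\min_{z\in Z}\theta\cdot z$. The set $Z$ has at most $N$ members, each of norm at most 1. The training sample becomes $Z_1,\ldots,Z_m$. We use three loss functions,

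$$\ell_0(\theta,Z)=[[\mathcal M(\theta,Z)\le0]],\quad \ell_1(\theta,Z)=[[\mathcal M(\theta,Z)<1]],\quad \ell_2(\theta,Z)=[[\mathcal M(\theta,Z)<2]],$$

and define

$$p(\theta)=E\,\ell_0(\theta,Z),\qquad \Delta(\theta)=p(\theta)-\frac1m\sum_{i=1}^m\ell_2(\theta,Z_i).$$

For $\theta=2R\Theta/(\gamma\|\Theta\|)$ we have $\mathcal M(\theta,Z_i)=2\gamma^i_\Theta/\gamma$, and every example on which $h_\Theta$ errs has $\mathcal M(\theta,Z)\le0$. Hence

$$Er(h_\Theta)-\hat L(\Theta,\gamma)\le\Delta(\theta). \tag{2}$$

Now write $d(\theta,w)=\|\theta-w\|^2$, and write $w\oplus u=w+u$ for the perceptron update. If $u$ or $-u$ is a difference vector, expanding the square gives $d(\theta,w)-d(\theta,w\oplus u)\ge 2(\theta-w)\cdot u-1$. Therefore

$$(\theta-w)\cdot u\ge1\quad\Longrightarrow\quad d(\theta,w\oplus u)\le d(\theta,w)-1. \tag{3}$$

### 4.2 The Induction

Property (3) is all that we need to know about the update, so we state the next theorem in those terms.

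**Theorem 3** *Let $\Omega$ be a set of vectors, with a function $d:\Omega\times\Omega\to[0,\infty)$ and an update $w\oplus u\in\Omega$. Suppose that (3) holds whenever $\theta,w\in\Omega$ and $u$ or $-u$ is a difference vector. Put $q=2mN$, and fix $w_0\in\Omega$ and $k>0$. With probability at least $1-e^{1-k}$, every $\theta\in\Omega$ with $d(\theta,w_0)\log q\le k$ satisfies $\Delta(\theta)\le3\sqrt{k/m}$.*

**Proof:** Let $\lambda=\sqrt{k/m}$. Since $\Delta\le1$, we may assume that $\lambda\le1/2$. For $t=0,\ldots,m$ define

$$W_t(\theta)=\prod_{i=1}^t\Big(1+\lambda\big(p(\theta)-\ell_2(\theta,Z_i)\big)\Big),\qquad V_t(w)=\sup_{\theta\in\Omega}\,W_t(\theta)\,q^{-d(\theta,w)}.$$

We show by induction on $t$ that

$$E\,V_t(w)\le(1+1/m)^t\qquad\text{for every }w\in\Omega. \tag{4}$$

This holds for $t=0$ because $d\ge0$. For $t\ge1$, fix $w$, draw one further independent example $Z'$, and consider two numbers in $[1/2,3/2]$:

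$$A(\theta)=1+\lambda\big(\ell_0(\theta,Z')-\ell_2(\theta,Z_t)\big),\qquad B=1+\lambda\big(\ell_1(w,Z')-\ell_1(w,Z_t)\big).$$

If $A(\theta)>B$, then one of the following must hold:

- $\ell_0(\theta,Z')=1$ and $\ell_1(w,Z')=0$. Then some $z\in Z'$ has $\theta\cdot z\le0$ and $w\cdot z\ge1$.
- $\ell_2(\theta,Z_t)=0$ and $\ell_1(w,Z_t)=1$. Then some $z\in Z_t$ has $\theta\cdot z\ge2$ and $w\cdot z<1$.

In either case some member $u$ of the set $U=Z_t\cup(-Z')$ has $(\theta-w)\cdot u\ge1$. By (3), and because $A(\theta)-B\le1$, it follows that

$$A(\theta)\,q^{-d(\theta,w)}\ \le\ B\,q^{-d(\theta,w)}+\frac1q\sum_{u\in U}q^{-d(\theta,w\oplus u)}.$$

This inequality is trivial if $A(\theta)\le B$, so it holds for every $\theta$. Multiply it by $W_{t-1}(\theta)$, bound each term on the right using the definition of $V_{t-1}$, and average over $Z'$. The left side becomes $W_t(\theta)q^{-d(\theta,w)}$, and the right side no longer involves $\theta$. Thus

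$$V_t(w)\ \le\ E_{Z'}\Big[B\,V_{t-1}(w)+\frac1q\sum_{u\in U}V_{t-1}(w\oplus u)\Big]. \tag{5}$$

The pair $(B,U)$ depends only on $Z_t$ and $Z'$, so it is independent of the function $V_{t-1}$. We have $E\,B=1$, because $Z_t$ and $Z'$ have the same distribution, and $|U|/q\le 1/m$. Taking expectations in (5), first over $Z_1,\ldots,Z_{t-1}$, proves (4).

In particular $E\,V_m(w_0)\le e$. By Markov's inequality, $V_m(w_0)\le e^k$ with probability at least $1-e^{1-k}$. On this event, (1) shows that every $\theta$ with $d(\theta,w_0)\log q\le k$ satisfies

$$m\lambda\Delta(\theta)-m\lambda^2\ \le\ \log W_m(\theta)\ \le\ k+d(\theta,w_0)\log q\ \le\ 2k.$$

Since $m\lambda^2=k$, this gives $\Delta(\theta)\le3\sqrt{k/m}$. ∎

### 4.3 Proof of Theorem 1

Apply theorem 3 with $\Omega=\Re^n$, $w_0=0$ and the perceptron update, for every integer $k\ge\log(1/\delta)+2$. The failure probabilities sum to at most $\delta/(e-1)<\delta$. Suppose that no failure occurs. Given $\Theta$ and $\gamma$, take $\theta$ as in (2), so that $d(\theta,0)=4R^2/\gamma^2$, and take

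$$k=\left\lceil\frac{4R^2}{\gamma^2}\log q+\log\frac1\delta+2\right\rceil.$$

Then $\Delta(\theta)\le3\sqrt{k/m}$, and (2) gives the theorem. ∎

## 5. Discussion

Sections 5.1 and 5.2 compare the argument with the two established approaches. Section 5.3 records some further consequences of the proof.

### 5.1 Relationship to Covering Numbers and Online Learning

The closest earlier idea is due to Zhang (2002), who derived covering numbers from online mistake bounds. On that route one discretizes the scores, runs an online algorithm until it approximates them, and counts its possible outputs. One then transfers the cover to minima of linear functions, as Collins does. Finally one proves uniform convergence from the cover, using symmetrization and an exponential tail bound. Recursion (5) replaces this whole sequence of steps.

Several ingredients of our proof are familiar. Inequality (3) is the progress step of the perceptron analysis (Block, 1962; Novikoff, 1962). The example $Z'$ is a one-point version of the second sample of Vapnik and Chervonenkis (1971), and a threshold halfway to the margin is standard (e.g., Schapire et al., 1998). Branching over the rounds in which an online learner might update goes back to Ben-David et al. (2009); Rakhlin et al. (2015) develop the related sequential covers and uniform laws of large numbers. The product $W_t$ is the wealth of a gambler, used to prove concentration by Orabona and Jun (2021) and PAC-Bayesian bounds by Jang et al. (2023).

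What is new here, to our knowledge, is the penalized supremum $V_t(w)$, together with the observation that it can be bounded by direct induction once the center $w$ is allowed to move.

### 5.2 Relationship to PAC-Bayesian Proofs

The PAC-Bayesian treatment of margins was developed by Langford and Shawe-Taylor (2002) and McAllester (2003). It was carried over to structured outputs by Bartlett et al. (2004) and McAllester (2007), and Biggs and Guedj (2022) give a streamlined general account. Written out in full, a proof of theorem 1 along these lines needs:

1. An exponential moment bound for the empirical loss of a fixed parser.
2. A change-of-measure inequality, which with Markov's and Jensen's inequalities gives the PAC-Bayesian theorem.
3. A Gaussian perturbation of $\Theta$, and its relative entropy from a prior.
4. A Gaussian tail bound, applied to each competitor.
5. Two comparisons between the perturbed and original parsers, one on the sample and one under $D$.

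For theorem 2, the Gaussian is replaced by a random sample of features, which needs its own divergence calculation and tail bound.

In section 4 the parser is never randomized, and there is no change of measure. The only moment computed is $E\,B=1$, and the geometry reduces to expanding a square. Our purpose is this economy of means; we make no claim to improve on the constants available from PAC-Bayesian methods.

Rademacher complexity offers a third approach. However, for 2-norm margins and unstructured candidate sets, the contraction argument of Cortes et al. (2016) gives a factor $\sqrt N$ rather than $\sqrt{\log N}$. Mustafa et al. (2021) obtain logarithmic dependence by returning to covering numbers.

### 5.3 Further Consequences

The number $N$ was needed only to ensure that $E|U|\le2N$. Both theorems therefore hold when $N$ is the *expected* number of competitors under $D$, provided that this is finite. The proof of theorem 1 also applies unchanged in any inner product space, and so covers kernel representations.

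The known faster rate for separable data follows by changing $\lambda$. Inequality (4) holds for any $\lambda\in[0,1/2]$, so take $\lambda=1/2$. If $\theta$ has no margin errors on the sample, then (1) gives $\log W_m(\theta)=m\log(1+p(\theta)/2)\ge m\,p(\theta)/4$. The last step in the proof of theorem 3 then yields $p(\theta)\le8k/m$.

## 6. Conclusions

We have derived both of Collins's margin bounds, with explicit constants and uniformly in the margin, from one recursion. The proof also explains the factor $\log m+\log N$. It is the cost of choosing one update from $2N$ possibilities in one of $m$ rounds, and in the 2-norm case it is paid at most $4R^2/\gamma^2$ times.

The argument leaves two questions:

- For $N=1$ and fixed $\gamma$, Rademacher methods avoid the factor $\log m$ (Bartlett and Mendelson, 2002). Can an equally short induction avoid it for general $N$?
- We have treated only the 0-1 loss. Does the recursion adapt to losses that give partial credit to a parse, with the required margin scaled by the loss?

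## Appendix: Proof of Theorem 2

We apply theorem 3 with a multiplicative update in the style of Winnow (Littlestone, 1988). Measuring its progress by relative entropy is standard (Kivinen and Warmuth, 1997), as is the use of (1) to analyze linear update factors (Cesa-Bianchi et al., 2007).

Take the difference vectors to be $(v,-v)\in[-1,1]^{2n}$, where $v=(\Phi(x,y)-\Phi(x,y'))/R_\infty$. For $r\ge1$, let $\Omega_r$ be the set of vectors in $\Re^{2n}$ whose components are positive and sum to $r$. Put $\eta=1/(2r)\le1/2$, and define

$$d(\theta,w)=4r\sum_s\theta_s\log\frac{\theta_s}{w_s},\qquad (w\oplus u)_s=\frac{w_s(1+\eta u_s)}{1+\eta\,(w\cdot u)/r}.$$

The update stays in $\Omega_r$. The inequality $\log a\le a-1$ gives $d(\theta,w)\ge4r\sum_s(\theta_s-w_s)=0$. Together with (1), it also gives

$$\begin{aligned}
d(\theta,w)-d(\theta,w\oplus u)&=4r\Big(\sum_s\theta_s\log(1+\eta u_s)-r\log\big(1+\eta\,(w\cdot u)/r\big)\Big)\\
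&\ge4r\big(\eta\,\theta\cdot u-r\eta^2-\eta\,w\cdot u\big)\\
&=2(\theta-w)\cdot u-1.
\end{aligned}$$

So (3) holds. Let $w_0$ have all components equal to $r/(2n)$. Since $\theta_s\le r$, we have $d(\theta,w_0)\le4r^2\log(2n)$ throughout $\Omega_r$.

Define $r_k>0$ by $4r_k^2\log(2n)\log q=k$. Apply theorem 3 to $\Omega_{r_k}$, for every integer $k\ge\log(1/\delta)+2$ with $r_k\ge1$. As in section 4.3, with probability at least $1-\delta$ we have $\Delta(\theta)\le3\sqrt{k/m}$ for all these $k$ and all $\theta\in\Omega_{r_k}$.

Now take any $\Theta$ and $\gamma$. We may assume that $\gamma\le R_\infty$, since otherwise $\hat L_1(\Theta,\gamma)=1$. Put

$$\beta=\frac{2R_\infty\Theta}{\gamma\|\Theta\|_1},\qquad k=\left\lceil\frac{16R_\infty^2}{\gamma^2}\log(2n)\log q+\log\frac1\delta+2\right\rceil,$$

so that $r_k>\|\beta\|_1\ge2$. Split $\beta=\beta^+-\beta^-$ into its positive and negative parts, and form $\theta\in\Omega_{r_k}$ by adding $(r_k-\|\beta\|_1)/(2n)$ to each component of $(\beta^+,\beta^-)$. Then $\theta\cdot(v,-v)=\beta\cdot v$ for every $v$. Exactly as in (2),

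$$Er(h_\Theta)-\hat L_1(\Theta,\gamma)\le\Delta(\theta)\le3\sqrt{k/m},$$

which proves the theorem. ∎

## Notes

1. As in Collins (2004), $D$ is discrete, so no questions of measurability arise. For a general $D$ and measurable features, set $V_0=1$ and define $V_t$ by equality in (5). These functions are measurable, and the same induction shows that they dominate the suprema and satisfy (4).

2. If $\gamma>R$ then $\hat L(\Theta,\gamma)=1$, and there is nothing to prove. If $\gamma\le R$, the additive 3 and the factors of 2 inside the logarithms are absorbed by the $O(\cdot)$. The same holds with $R_\infty$ and $\hat L_1$. As usual, the factors $\log m$ and $\log n$ in the $O(\cdot)$ notation presuppose $m\ge2$ and $n\ge2$ respectively.

3. The function $\log(1+a)-a+a^2$ vanishes at 0. Its derivative $a(1+2a)/(1+a)$ is non-positive on $[-1/2,0]$ and non-negative for $a\ge0$.
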